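\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bd}{\bar d}
\newcommand{\xq}{x_{\mathsf{query}}}
\newcommand{\yq}{y_{\mathsf{query}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bf On the Optimal Depth of Bilinear Transformers for\\ Polynomial In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers that alternate linear self-attention with bilinear feed-forward layers can learn polynomials in context.
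For fixed degree $p$ in $d$ variables, the constructions of Sun, Jadbabaie and Azizan form each of the $\Theta(d^p)$ monomials explicitly, which takes $\Theta(d^{p-1})$ blocks at embedding dimension $2d+1$.
We determine how much depth the same architecture needs.
First, for large $d$ and every embedding dimension $\bd\ge 2d+1$, an exact gradient step on all polynomial features takes
$\Theta(\lceil d^{\lfloor p/2\rfloor}/\bd\rceil\,\lceil d^{\lceil p/2\rceil}/\bd\rceil)$ blocks.
Quadratics are therefore learned with linear width and constant depth.
Second, a Transformer that only has to achieve small loss can be much shallower.
At embedding dimension $2d+1$, constant relative loss is attained with $O(d^{p/2-1}\sqrt{\log d})$ blocks and the optimal order of examples.
Third, $\Omega(d^{p/2-1})$ blocks are necessary for this, for arbitrary real weights and any context length.
For even $p$, our bounds for learning match up to a factor $O(\sqrt{\log d})$ at every embedding dimension $\bd\ge 2d+1$.
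\end{abstract}

\section{Introduction}

A Transformer performs \emph{in-context learning} (ICL) when it predicts $f(\xq)$ from examples $(x_i,f(x_i))$ in its prompt, with its weights held fixed~\cite{garg}.
For linear $f$, a layer of \emph{linear self-attention} (LSA) can do so by taking a gradient step on the least-squares objective~\cite{akyurek,oswald,ahn}.

Sun, Jadbabaie and Azizan~\cite{sja} extended this account to polynomials by adding bilinear feed-forward layers.
In their constructions the feed-forward layers produce monomials and attention regresses on them.
One block of embedding dimension $\binom{d+2}{2}$ takes a gradient step for quadratic regression (their Theorem~2).
At embedding dimension $2d+1$, a deep model runs block-coordinate descent, visiting all features of degree at most $p$ once in $\Theta(d^{p-1})$ blocks (their Theorem~7 and Corollary~8).
In both cases depth times width is at least the number of features.
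Their lower bound on the embedding dimension applies to one block, so it leaves open whether deep models must pay this cost.

We show that they need not. At embedding dimension $2d+1$, the smallest possible product of depth and width is the \emph{square root} of the number of features, up to a factor $O(\sqrt{\log d})$.

\subsection{Our contributions}
We keep the prompt format, data distribution, architecture and loss of~\cite{sja}.
\begin{itemize}
\item In Section~\ref{sec:exact}, we find the depth of an exact gradient step up to a constant factor, for every degree and every embedding dimension $\bd\ge2d+1$ (Theorems~\ref{thm:exact} and~\ref{thm:exact-lb}). We also prove that repeated steps reduce the ICL loss geometrically.
\item In Section~\ref{sec:lb}, we show that if depth times width is $o(d^{p/2})$, then the loss is asymptotically no better than that of predicting zero (Theorem~\ref{thm:lb}).
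\item In Section~\ref{sec:packed}, we construct a learner whose depth is roughly the square root of the depth of an exact step (Theorem~\ref{thm:packed}). It nearly meets the lower bound if $p$ is even or $\bd=O(d^{\lfloor p/2\rfloor})$.
\end{itemize}
For $\bd=2d+1$, the numbers of blocks compare as follows. The first upper bound is from~\cite{sja}, and the other entries are proved here.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Task & Sufficient & Necessary\\
\hline
One sweep, with attention updating only labels & $O(d^{p-1})$ & $\Omega(d^{p-1})$\\
One exact gradient step on all features & $O(d^{p-2})$ & $\Omega(d^{p-2})$\\
Constant relative loss & $O(d^{p/2-1}\sqrt{\log d})$ & $\Omega(d^{p/2-1})$\\
\hline
\end{tabular}
\end{center}

\subsection{Related works}
The closest work is~\cite{sja}. Other constructions for nonlinear ICL change the attention mechanism or treat the dimension as fixed.
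Cheng et al.~\cite{cheng} build the kernel into the attention nonlinearity, and Tandon et al.~\cite{tandon} combine softmax attention with a bilinear layer that computes norms.
Hsu et al.~\cite{hsu} generate polynomial features by ReLU attention and store all of them.
Ching et al.~\cite{ching} implement local polynomial regression in fixed dimension.
We are not aware of earlier matching depth--width bounds for polynomial ICL.

It is well known that linear attention summarizes its context in a matrix~\cite{katharopoulos}.
Raj and Reddy~\cite{raj} treat the size of this summary as a communication budget, with feed-forward layers as decoders, and analyze linear regression from that viewpoint.
Attention layers that rewrite the inputs already appear in~\cite{oswald,ahn}, where they serve as preconditioners.

Several of our tools come from elsewhere.
Evaluating a polynomial as a bilinear form in two shorter lists of monomials is an idea of Paterson and Stockmeyer~\cite{ps}, developed for many variables by Lovett~\cite{lovett}.
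Jacobian ranks measure the expressivity of polynomial networks in~\cite{kileel}.
Sign-pattern counting~\cite{warren,gj} and digit extraction~\cite{bmm} are standard in VC theory, and VC arguments have been applied to Transformers in~\cite{koz,yang}.
Square-root savings from digit extraction are known for approximation~\cite{yarotsky} and memorization~\cite{vardi} by ReLU networks.
In those works the digits are stored in the weights. Here the network has to produce them from the prompt, using only polynomial operations on unbounded data.

\section{Problem Setting}

Throughout, $p\ge2$ is fixed and $d\ge p$. Unless stated otherwise, the constants $C$ and those in $O,\Omega,\Theta$ depend only on $p$. Logarithms are natural.

\subsection{In-context learning}
The target is $f(x;w)=\sum_{|\alpha|\le p}w_\alpha x^\alpha$, with $N=\binom{d+p}{p}$ independent standard normal coefficients.
Independently of $w$, draw i.i.d.\ inputs $x_1,\dots,x_{n+1}\sim\mathcal N(0,\mathbf I_d)$. Put $y_i=f(x_i;w)$ and $(\xq,\yq)=(x_{n+1},y_{n+1})$.
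The prompt is
\[
Z=\begin{bmatrix}1&\cdots&1&1\\ x_1&\cdots&x_n&\xq\\ \mathbf 0&\cdots&\mathbf 0&\mathbf 0\\ y_1&\cdots&y_n&0\end{bmatrix}\in\RR^{D\times(n+1)},\qquad D=\bd+1 .
\]
We call $\bd$ the embedding dimension or \emph{width}, the first $n$ columns the \emph{context}, and the last row the \emph{label row}.

\subsection{Transformer architecture}
Let $z_1,\dots,z_{n+1}$ be the current columns. The two layers of~\cite{sja} act on each column $z$ by
\begin{align*}
\mathsf{bilin}:\quad z&\mapsto z+\big(\mathrm{diag}(\mathbf W_0,0)z\big)\odot\big(\mathrm{diag}(\mathbf W_1,0)z\big),\\
\mathsf{attn}:\quad z&\mapsto z+\mathbf PH\mathbf Qz,\qquad H=\frac1n\sum_{i=1}^nz_iz_i^\top .
\end{align*}
Here $\mathbf W_0,\mathbf W_1\in\RR^{\bd\times\bd}$, $\mathbf P,\mathbf Q\in\RR^{D\times D}$, and $\odot$ is the entrywise product.
The bilinear layer neither reads nor writes the label row.
A \emph{block} is $\mathsf{attn}\circ\mathsf{bilin}$. A \emph{bilinear Transformer} of depth $L$ is a composition of $L$ blocks, each with its own weights.

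\subsection{In-context learning objective}
The prediction $\hat y$ is the final label entry of the query column, and its loss is $\cL=\EE(\hat y+\yq)^2$.
Let $\cL_0=\EE\,\yq^2$ be the loss of predicting zero, and let $N_*=\binom dp$.
Since $\cL_0=\sum_\alpha\EE x^{2\alpha}$,
\begin{equation}\label{eq:null}
N_*\le\cL_0\le N_*+(2p-1)!!\,(N-N_*)=(1+O(1/d))N_* .
\end{equation}

Let $h(x)\in\RR^N$ list the orthonormal Hermite polynomials of degree at most $p$, and let $K(x',x)=\inner{h(x')}{h(x)}$.
Gradient descent on $\frac1{2n}\sum_i(\inner v{h(x_i)}+y_i)^2$ is
\begin{equation}\label{eq:gd}
v^{(0)}=0,\qquad v^{(t+1)}=v^{(t)}-\frac1n\sum_{i=1}^n\big(\inner{v^{(t)}}{h(x_i)}+y_i\big)h(x_i),\qquad \hat y^{(t)}=\inner{v^{(t)}}{h(\xq)} .
\end{equation}
In monomial coordinates, this is gradient descent preconditioned by the inverse second-moment matrix of the features.
For $p=2$, $\hat y^{(1)}$ is the predictor of \cite[Theorem~2]{sja}.

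\section{Exact Gradient Descent on Polynomial Features}\label{sec:exact}

This section shows that the depth of a gradient step is governed by
\[
\tau=\left\lceil\frac{d^{\lfloor p/2\rfloor}}{\bd}\right\rceil\left\lceil\frac{d^{\lceil p/2\rceil}}{\bd}\right\rceil .
\]
Our constructions assume $\bd\ge\max\{2d+1,\bd_0\}$, where $\bd_0$ is an absolute constant fixed in Appendix~\ref{app:exact}. We call such a width \emph{admissible}.

\subsection{Limitations of attention that updates only labels}
In every construction of~\cite{sja}, the first $\bd$ rows of each $\mathbf P$ vanish. Under this restriction, no choice of features or schedule saves more than a constant factor.

\begin{proposition}\label{prop:label}
If the attention layers of a bilinear Transformer of depth $L$ change only the label row, then $\cL\ge N_*-L\bd$.
Moreover, every predictor satisfies $\cL\ge N_*-n$.
\end{proposition}

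The proof is in Appendix~\ref{app:label}. A smaller model must therefore let attention write features that depend on the context.

\subsection{Gradient steps without forming the features}

\begin{theorem}\label{thm:exact}
For every admissible width and every $T\ge1$, there is a bilinear Transformer of depth $O(T\tau)$ whose prediction equals $\hat y^{(T)}$ on every prompt.
Its weights have magnitude $O(d^{p/2})$ and do not depend on $n$.
\end{theorem}

Appendix~\ref{app:exact} gives the proof, which has two main steps.

\underline{Step 1:} Consider the quadratic identity
\[
\frac1n\sum_iy_i\inner{x_i}{x}^2=x^\top\Big(\frac1n\sum_ix_i(y_ix_i)^\top\Big)x .
\]
Using the row of ones, attention can copy $y_i$ to a row that the bilinear layers read. A bilinear layer then forms $y_ix_i$.
One attention layer multiplies $x$ by the $d\times d$ matrix in parentheses, and bilinear layers take the remaining inner product.
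The $d^2$ coefficients are held in $H$, so they occupy no rows.

\underline{Step 2:} In degree $k\le p$, the two copies of $x$ become $x^{\otimes\lfloor k/2\rfloor}$ and $x^{\otimes\lceil k/2\rceil}$.
The matrix between them splits into $O(\tau)$ pieces that fit in one attention layer.
Mehler's formula expresses $K$ through $O(1)$ terms of this kind.

\medskip
The resulting models have the following loss, as we prove in Appendix~\ref{app:loss}.

\begin{proposition}\label{prop:loss}
For every $n$,
\[
\cL(\hat y^{(1)})=\frac{\EE[K(x,x)f(x;w)^2]-\cL_0}{n}\le\frac{9^pN}{n}\,\cL_0 .
\]
Further, there is a constant $C$ such that, if $r=T+\log n$ and $\beta=Cr(d+r)^p/n\le1$, then $\cL(\hat y^{(T)})\le\beta^T\cL_0$.
\end{proposition}

For quadratics $\tau=1$. Thus width $O(d)$ and depth $O(1)$ reproduce the predictor for which \cite[Theorem~2]{sja} uses width $\binom{d+2}2$.
For each fixed $A$, depth $O_A(\log n)$ gives loss at most $n^{-A}\cL_0$ once $n\ge C_Ad^2\log d$.

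\begin{remark}
Theorem~2 of~\cite{sja} states a loss of order $d^2/n$ for $\hat y^{(1)}$, but the correct order is $d^4/n$.
Indeed, for $p=2$ we have $K(x,x)=1+d/2+\norm x^4/2$ and $\EE_wf(x;w)^2\ge\norm x^4/2$, so Proposition~\ref{prop:loss} gives a loss of at least $(d^4/4-\cL_0)/n$.
The computation in~\cite{sja} uses the outer product of the mean of the feature--label vector in place of its covariance.
\end{remark}

\subsection{Optimality of the construction}
The next bound covers any algorithm whose possible outputs form a full-dimensional family of polynomials.

\begin{theorem}\label{thm:exact-lb}
Given a bilinear Transformer of depth $L$, let $\mathcal G\subseteq\RR^N$ be the set of polynomials $g$ of degree at most $p$ such that, for some context, $\hat y=g(\xq)$ for all $\xq$.
If $\mathcal G$ is not Lebesgue-null, then
\[
2LD\min\Big\{D,\tbinom{d+\lfloor p/2\rfloor}{d}\Big\}\ge N,\qquad\text{and hence}\qquad L=\Omega(\tau).
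\]
The hypothesis holds if $n\ge N$ and the Transformer computes $\hat y^{(T)}$ for some $T\ge1$.
\end{theorem}

See Appendix~\ref{app:exact-lb} for the proof. For $n\ge N$, the minimum depth of an exact step is thus $\Theta(\tau)$ at every admissible width.
In particular, bounded depth is possible if and only if $\bd=\Omega(d^{\lceil p/2\rceil})$.

\section{The Depth Needed for Learning}

The ICL objective does not ask for an exact implementation of any algorithm, so Theorem~\ref{thm:exact-lb} does not bound the loss. We now study the loss itself.

\subsection{A lower bound for all bilinear Transformers}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Consider any bilinear Transformer of depth $L\ge1$ and any context length. If $\rho=(LD)^2/N_*\le1$, then
\begin{equation}\label{eq:lb}
\cL\ge\big(1-16\rho\log^2(e/\rho)\big)N_* .
\end{equation}
If every entry of every matrix $H$ is rounded to one of $2^b$ fixed values before use, where $b\ge1$, then \eqref{eq:lb} holds with $\rho=bLD^2/N_*$, provided this is at most $1$.
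\end{theorem}

The query sees the context only through the $LD^2$ entries of the matrices $\mathbf PH\mathbf Q$, and the prediction has degree less than $2^L$ in them.
In Appendix~\ref{app:lb}, we count the sign patterns of such a family and show that it has little correlation with a Gaussian coefficient vector.

\subsection{Learning in square-root depth}\label{sec:packed}

\begin{theorem}\label{thm:packed}
For every admissible width and every $n\ge N$, there is a bilinear Transformer of depth $O(\sqrt{\tau\log n})$ with
$\EE(\hat y-\hat y^{(1)})^2\le1/n$. In particular, its loss is $O(N/n)\,\cL_0$.
\end{theorem}

The proof, in Appendix~\ref{app:packed}, has three steps.

\underline{Step 1:} We round the data to an integer grid by a polynomial of small depth.

\underline{Step 2:} By Kronecker substitution, we pack several coordinates into one number in a large base. The construction of Theorem~\ref{thm:exact} then runs on shorter vectors.
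The desired sum is one digit of its output, and an approximate sine recovers that digit.
With $m$ digits, the construction costs $O(\tau/m)$ blocks and the digit operations cost $O(m\log n)$.

\underline{Step 3:} These polynomials have very high degree, so rare prompts could dominate the expected loss. We control them by polynomial clipping, first of the inputs and then of the labels.

\begin{corollary}\label{cor:main}
Fix $\varepsilon\in(0,1)$. Let $d$ be sufficiently large, $\bd\ge2d+1$, and $n\ge CN/\varepsilon$.
The least depth $L^\star$ at which loss at most $\varepsilon\cL_0$ is attainable satisfies
\[
c_{p,\varepsilon}\Big(1+\frac{d^{p/2}}{\bd}\Big)\le L^\star\le C\min\big\{\tau,\sqrt{\tau\log n}\big\},\qquad c_{p,\varepsilon}>0 .
\]
If $p$ is even or $\bd=O(d^{\lfloor p/2\rfloor})$, the two sides differ by a factor $O_\varepsilon(\sqrt{\log n})$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:exact} and~\ref{thm:packed} and Proposition~\ref{prop:loss}.
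By \eqref{eq:null} and \eqref{eq:lb}, loss at most $\varepsilon\cL_0$ forces $(LD)^2/N_*$ to exceed a positive constant depending on $\varepsilon$. It also forces $L\ge1$.
In the two stated cases, $\sqrt\tau=\Theta(1+d^{p/2}/\bd)$.
\end{proof}

By Proposition~\ref{prop:label}, the context length $n=O_\varepsilon(N)$ has the optimal order in $d$. For this choice $\log n=O_\varepsilon(\log d)$.

\begin{remark}
Theorem~\ref{thm:packed} uses large weights and the exact real arithmetic of the model.
High precision is unavoidable: by Theorem~\ref{thm:lb}, attention with $b$-bit statistics needs depth $\Omega(d^p/(b\bd^2))$.
In the two cases of Corollary~\ref{cor:main}, such models can improve on the depth in Theorem~\ref{thm:exact} by a factor of at most $O(b)$.
\end{remark}

\section{Conclusion and Future Work}
A bilinear Transformer can regress on polynomial features without ever forming them, because attention can hold the coefficients while the feed-forward layers evaluate the polynomial.
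This gives the optimal depth for an exact gradient step. With digit packing, it also gives nearly optimal depth for learning.

Two gaps remain for learning. One is the factor $\sqrt{\log n}$.
The other concerns odd $p$ and $d^{(p-1)/2}\ll\bd\ll d^{(p+1)/2}$, where the bounds of Corollary~\ref{cor:main} can differ by a power of $d$.
Our results concern expressivity, and we do not know whether training finds either construction.

\appendix

\section{Proof of Proposition~\ref{prop:label}}\label{app:label}

Consider the $N_*$ multi-indices $\alpha\in\{0,1\}^d$ with $|\alpha|=p$. The corresponding monomials $x^\alpha$ are orthonormal.
If $|\alpha'|\le p$, then $\EE[x^{\alpha'}x^\alpha]$ vanishes unless $\alpha'$ is odd on the support of $\alpha$, which forces $\alpha'=\alpha$.
Hence $\EE_x[f(x;w)x^\alpha]=w_\alpha$.

Let $w_*\in\RR^{N_*}$ collect these coefficients. For a predictor of finite loss, define $c\in\RR^{N_*}$ by $c_\alpha=-\EE[\hat y\,\xq^\alpha\mid\text{context}]$.
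Bessel's inequality in the variable $\xq$ gives
\begin{equation}\label{eq:bessel}
\cL\ge\EE\norm{w_*-c}^2 .
\end{equation}

Suppose attention changes only the label row.
The other entries of the query at the $\ell$th attention layer are then a fixed function $u_\ell(\xq)\in\RR^{\bd}$, because bilinear layers do not read the label.
That layer maps the label entry $r$ to $ar+\inner b{u_\ell(\xq)}$, where $a$ and $b$ depend only on the context.
Since $r$ starts at zero, the prediction lies in the span of $L\bd$ fixed functions of $\xq$.
So $c$ lies in a fixed subspace of dimension at most $L\bd$, and \eqref{eq:bessel} gives $\cL\ge N_*-L\bd$.
(The same span argument shows that a sweep through all $N$ features needs $L\bd\ge N$.)

For the second claim, note that given the context, $w$ is Gaussian with covariance $\mathbf I-\Pi$, where $\Pi$ is an orthogonal projection of rank at most $n$.
The conditional variances of the coordinates of $w_*$ therefore sum to at least $N_*-n$. Since $c$ is a function of the context, \eqref{eq:bessel} proves the claim. \qed

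\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Basic operations.}
Every program in this paper uses at most $c_0$ working vectors, where $c_0$ is an absolute constant. Put $\bd_0=3c_0$.
At an admissible width, the prompt has $\bd-d-1\ge\bd/3$ zero rows.
From them we take $c_0$ disjoint \emph{registers} of length $s=\lfloor\bd/(3c_0)\rfloor=\Theta(\bd)$. A scalar is kept in the first row of a register.
The row of ones is never changed.
A layer with zero weights is the identity, so each of the following takes one block and acts on all columns.
\begin{enumerate}
\item[(O1)] To each of any set of non-label rows, add its own product of two affine functions of the non-label rows. This is a bilinear layer. Adding $(-1)\cdot z[j]$ clears row $j$.
\item[(O2)] For registers $o,a,b,c$, perform $o\gets o+\big(\frac1n\sum_ia_ib_i^\top\big)c$. Take $\mathbf P=\Pi_o^\top\Pi_a$ and $\mathbf Q=\Pi_b^\top\Pi_c$, where $\Pi_a$ selects the rows of $a$.
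\item[(O3)] Add a linear form $\inner\lambda z$ to row $j$. Both may involve the label row. Take $\mathbf P=e_je_1^\top$ and $\mathbf Q=e_1\lambda^\top$, and use $H[1,1]=1$.
\end{enumerate}
By (O1), an arithmetic program with $O(1)$ variables runs at a cost of $O(1)$ blocks per operation, simultaneously in all $s$ coordinates.
Since $d/s=O(1)$, the same holds for applying a scalar program to all $d$ input rows, and $\norm x^2$ costs $O(1)$ blocks.

\begin{lemma}\label{lem:product}
Let $0\le k\le p$, $j=\lfloor k/2\rfloor$, and $R_\nu,R'_\nu\in\RR^{d_\nu\times d}$ for $1\le\nu\le k$.
Suppose each column holds a vector $x$ in its input rows and a scalar $u$ in a register. Then
\begin{equation}\label{eq:product}
\frac1n\sum_{i=1}^nu_i\prod_{\nu=1}^k\inner{R_\nu x_i}{R'_\nu x}
\end{equation}
can be written to a register of each column in
$O(\lceil d_1\cdots d_j/\bd\rceil\,\lceil d_{j+1}\cdots d_k/\bd\rceil)$ blocks, without changing the input or label rows.
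\end{lemma}

\begin{proof}
Let $\phi=\bigotimes_{\nu\le j}R_\nu x$ and $\psi=\bigotimes_{\nu>j}R_\nu x$, with empty products equal to $1$. Define $\phi',\psi'$ in the same way from the $R'_\nu$.
The product in \eqref{eq:product} equals $\inner{\phi_i}{\phi'}\inner{\psi_i}{\psi'}$.
Partition the coordinates of $\phi$ into $\lceil d_1\cdots d_j/s\rceil$ sets $I$ of size at most $s$, and those of $\psi$ similarly into sets $J$.

Fix a pair $(I,J)$. Each entry of $\phi[I]$, $\phi'[I]$, $u\psi[J]$ and $\psi'[J]$ is a product of at most $p+1$ affine functions.
So (O1) writes these four vectors to registers in $O(1)$ blocks. Next, (O2) computes
\[
o=\Big(\frac1n\sum_i\phi_i[I]\,(u_i\psi_i[J])^\top\Big)\psi'[J].
\]
Two more uses of (O1) add
\[
\inner{\phi'[I]}{o}=\frac1n\sum_iu_i\inner{\phi_i[I]}{\phi'[I]}\inner{\psi_i[J]}{\psi'[J]}
\]
to an accumulator. Clear the temporary registers and move to the next pair. The sum over all pairs is \eqref{eq:product}.
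\end{proof}

\paragraph{The gradient step.}
Mehler's formula states that, for $|t|<1$,
\[
\sum_\alpha t^{|\alpha|}h_\alpha(x')h_\alpha(x)=(1-t^2)^{-d/2}\exp\left(\frac{2t\inner{x'}x-t^2(\norm{x'}^2+\norm x^2)}{2(1-t^2)}\right),
\]
where the sum runs over all orthonormal Hermite polynomials. Adding the coefficients of $t^0,\dots,t^p$ gives
\begin{equation}\label{eq:kernel}
K(x',x)=\sum_{k+2a+2b\le p}\kappa_{kab}\,\inner{x'}x^k\norm{x'}^{2a}\norm x^{2b},\qquad|\kappa_{kab}|\le Cd^{(p-k-2a-2b)/2}.
\end{equation}
Put $r_i^{(t)}=y_i+\inner{v^{(t)}}{h(x_i)}$ for $i\le n$, and $r_{n+1}^{(t)}=\hat y^{(t)}$.
Then $r^{(0)}$ is the label row of the prompt, and \eqref{eq:gd} gives
\[
r_l^{(t+1)}=r_l^{(t)}-\frac1n\sum_{i=1}^nr_i^{(t)}K(x_i,x_l),\qquad 1\le l\le n+1 .
\]
To perform this update, copy $r^{(t)}$ to a register by (O3).
For each of the $O(1)$ triples $(k,a,b)$, apply Lemma~\ref{lem:product} with $u=r^{(t)}\norm x^{2a}$ and $R_\nu=R'_\nu=\mathbf I_d$.
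Multiply the result by $-\kappa_{kab}\norm x^{2b}$ and add it to the label row by (O3). Finally, clear the registers.
This takes $O(\tau)$ blocks, and all weights are $0$, $\pm1$ or $-\kappa_{kab}$. Repeating it $T$ times proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

Write $f(x;w)=\inner{v^\star}{h(x)}$, so that $\EE\norm{v^\star}^2=\cL_0$ and $\cL(\hat y^{(T)})=\EE\norm{v^{(T)}+v^\star}^2$.
Gaussian hypercontractivity \cite[Chapter~5]{janson} states that $\norm g_{L^4}\le3^{p/2}\norm g_{L^2}$ for polynomials of degree at most $p$.
Applying Cauchy--Schwarz to each term of $K(x,x)=\sum_\alpha h_\alpha(x)^2$, we obtain for such $g$
\begin{equation}\label{eq:hyper}
\EE[K(x,x)g(x)^2]\le9^pN\,\EE g(x)^2 .
\end{equation}
Given $w$, the vector $-v^{(1)}$ is the average of the i.i.d.\ vectors $y_ih(x_i)$, whose mean is $v^\star$. Computing its variance and using \eqref{eq:hyper} proves the first claim.

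Let $\hat\Sigma=\frac1n\sum_ih(x_i)h(x_i)^\top$. By \eqref{eq:gd},
\begin{equation}\label{eq:error}
v^{(T)}+v^\star=(\mathbf I-\hat\Sigma)^Tv^\star .
\end{equation}
Since $\hat\Sigma$ is independent of $w$, we get $\cL(\hat y^{(T)})\le\cL_0\,\EE\norm{\mathbf I-\hat\Sigma}^{2T}$.

We use the matrix moment inequality of \cite[Theorem~A.1]{cgt}. For independent, symmetrically distributed, self-adjoint $N\times N$ matrices $Y_i$, with $N\ge3$ and $q\ge2\log N$, it gives an absolute constant $C$ such that
\[
\Big(\EE\Big\lVert\sum_iY_i\Big\rVert^q\Big)^{1/q}\le C\sqrt q\,\Big\lVert\sum_i\EE Y_i^2\Big\rVert^{1/2}+Cq\Big(\EE\max_i\norm{Y_i}^q\Big)^{1/q}.
\]
Suppose $\beta_0:=r(d+r)^p/n\le1$. Then $N\le(d+1)^p\le n$, so we may take $q=2r$.
Let $Y_i=\epsilon_ih(x_i)h(x_i)^\top/n$ with independent random signs $\epsilon_i$.
By \eqref{eq:hyper}, $\norm{\sum_i\EE Y_i^2}\le9^pN/n$.

By \eqref{eq:kernel}, $K(x,x)\le C(d+\norm x^2)^p$. Also $\EE\norm x^{2k}\le(d+2k)^k$ for integers $k\ge1$. Therefore
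\[
\Big(\EE\max_i\norm{Y_i}^q\Big)^{1/q}\le n^{1/q-1}\norm{K(x,x)}_{L^q}\le C(d+r)^p/n .
\]
Symmetrization now gives $(\EE\norm{\mathbf I-\hat\Sigma}^q)^{1/q}\le C(\sqrt{\beta_0}+\beta_0)\le2C\sqrt{\beta_0}$. As $q\ge2T$, the second claim follows. \qed

\section{Proof of Theorem~\ref{thm:exact-lb}}\label{app:exact-lb}

The context columns never depend on the query. Hence neither does the matrix $A_\ell=\mathbf P_\ell H_\ell\mathbf Q_\ell$ of the $\ell$th attention layer.
Regard $\theta=(A_1,\dots,A_L)\in\RR^{LD^2}$ as a free variable.
Starting from $(1,x,\mathbf 0,0)$, alternate the given bilinear layers with the maps $z\mapsto z+A_\ell z$, and let $F(x;\theta)$ be the final label entry.
Then $F$ is a polynomial, and
\begin{equation}\label{eq:family}
\hat y=F(\xq;\theta(\text{context})).
\end{equation}

Let $\Psi(\theta)\in\RR^N$ be the part of $F(\cdot\,;\theta)$ of degree at most $p$ in $x$.
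The image of $\Psi$ contains $\mathcal G$, so it is not null. By Sard's theorem, the Jacobian of $\Psi$ has rank $N$ at some $\theta$. Fix this point.

Let $z_\ell(x)$ be the column entering the $\ell$th attention layer, and let $g_\ell(x)$ be the gradient of the output with respect to the column leaving it.
Both are vectors of $D$ polynomials in $x$, and the chain rule gives
\[
\frac{\partial F}{\partial A_\ell[a,b]}=g_\ell(x)[a]\;z_\ell(x)[b].
\]
Let $U_\ell$ and $V_\ell$ be the spans of the entries of $g_\ell$ and of $z_\ell$. Put $j=\lfloor p/2\rfloor$ and $N'=\min\{D,\binom{d+j}d\}$.
The polynomials in $U_\ell$ that have no monomial of degree at most $j$ form a subspace of codimension at most $N'$.
So $U_\ell$ has a basis in which all but at most $N'$ elements have this property, and so does $V_\ell$.

A product of two polynomials with this property has no monomial of degree at most $2j+1$, and $2j+1\ge p$.
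Thus at most $2DN'$ products of basis elements survive truncation to degree $p$.
Summing over the layers bounds the rank of the Jacobian, so $N\le2LDN'$.

It follows that $L\ge1$ and $L=\Omega\big(d^p/(\bd\min\{\bd,d^j\})\big)$.
If $\bd\le d^{p-j}$, then $\tau\le4d^p/(\bd\min\{\bd,d^j\})$. Otherwise $\tau=1$. In both cases $L=\Omega(\tau)$.

For the last assertion, let $n\ge N$. Then $\det\hat\Sigma$ is a nonzero polynomial in $x_1,\dots,x_n$, since the $h_\alpha$ are linearly independent.
So is $\det(\hat\Sigma-2\mathbf I)$, as one sees by taking all $x_i$ equal to a point $x$ with $K(x,x)\ne2$.
Choose inputs at which neither vanishes. Then $\mathbf I-(\mathbf I-\hat\Sigma)^T$ is invertible, and by \eqref{eq:error}, $v^{(T)}$ ranges over all of $\RR^N$ as $w$ varies. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\begin{lemma}\label{lem:threshold}
Let $\mathcal C\subseteq\RR^m$, $0<\rho\le1$, and $\lambda=4m\rho\log(e/\rho)$.
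Suppose that for each $t>0$ and $\sigma\in\{\pm1\}$, there are at most $e^\lambda$ distinct sets $\{j:\sigma c_j>t\}$ with $c\in\mathcal C$.
Let $g\sim\mathcal N(0,\mathbf I_m)$, and let $c$ be any random vector in $\mathcal C$, possibly dependent on $g$. Then
\[
\EE\norm{g-c}^2\ge\big(1-16\rho\log^2(e/\rho)\big)m .
\]
\end{lemma}

\begin{proof}
Put $G_\sigma(t)=\sum_{j:\sigma c_j>t}(\sigma g_j-t)$. Integrating each coordinate gives
\begin{equation}\label{eq:layers}
\norm g^2-\norm{g-c}^2=\sum_j(2g_jc_j-c_j^2)=2\sum_{\sigma=\pm1}\int_0^\infty G_\sigma(t)\,dt .
\end{equation}
For a fixed set $J$, we have $\EE\exp\big(2t\sum_{j\in J}(\sigma g_j-t)\big)=1$.
Summing over the possible sets gives $\EE e^{2tG_\sigma(t)}\le e^\lambda$, so $\EE G_\sigma(t)\le\lambda/(2t)$ by Jensen's inequality.

We also have $G_\sigma(t)\le\sum_j(\sigma g_j-t)_+$. This bound has mean at most $m\varphi(t)$, where $\varphi$ is the standard normal density, and it justifies exchanging expectation and integral.
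Use the first estimate on $[\rho,1/\rho]$ and the second elsewhere.
Both $\int_0^\rho\varphi$ and $\int_{1/\rho}^\infty\varphi$ are at most $\rho/\sqrt{2\pi}$, so
\[
\int_0^\infty\EE G_\sigma(t)\,dt\le m\rho+\lambda\log(1/\rho)\le\lambda\log(e/\rho).
\]
Substituting into \eqref{eq:layers} proves the lemma.
\end{proof}

Consider $F(x;\theta)$ from \eqref{eq:family}. A bilinear layer at most doubles the degree in $\theta$, and an attention layer adds at most one. So the degree is less than $2^L$.
The vector $c$ in \eqref{eq:bessel} therefore lies in the image $\mathcal C$ of the polynomial map
\[
c_\alpha(\theta)=-\EE_x[F(x;\theta)x^\alpha],
\]
which has $k=LD^2=\rho N_*/L\le N_*$ variables and degree at most $2^L$.

Warren's bound, in the form that allows zero signs~\cite{warren,gj}, states that $m\ge k$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables take at most $(8e\Delta m/k)^k$ sign patterns in $\{-,0,+\}^m$.
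Apply it to the polynomials $\sigma c_\alpha(\theta)-t$. The logarithm of the number of patterns is at most
\[
\frac{\rho N_*}L\big(L\log2+\log(8eL)+\log(1/\rho)\big)\le\rho N_*\big(\log(16e)+\log(1/\rho)\big)\le4N_*\rho\log(e/\rho).
\]
Lemma~\ref{lem:threshold} and \eqref{eq:bessel} now give \eqref{eq:lb}.

If the matrices $H_\ell$ are rounded, then $\theta$ takes at most $2^{bLD^2}\le e^{\rho N_*}$ values, where now $\rho=bLD^2/N_*$. The lemma applies to the resulting finite set $\mathcal C$. \qed

\section{Proof of Theorem~\ref{thm:packed}}\label{app:packed}

We use the operations of Appendix~\ref{app:exact}.
The \emph{data entries} of a prompt are the $x_i[j]$ with $i\le n+1$ and the $y_i$ with $i\le n$. Write $\norm Z_\infty$ for their largest absolute value.
We regard $\hat y^{(1)}(Z)=-\frac1n\sum_iy_iK(x_i,\xq)$ as a polynomial in the data entries.

\subsection{Sines and rounding}

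For $\mu=3^k$ with $k\ge1$, define $S_\mu(t)=v_k$ by $v_0=t/\mu$ and $v_{j+1}=3v_j-4v_j^3$.
Up to sign, $S_\mu(t)$ is the Chebyshev polynomial of degree $\mu$ evaluated at $t/\mu$.
For $|t|\le\mu$ it equals $\sin(\mu\arcsin(t/\mu))$.
From $|\sin\mu\phi|\le\mu|\sin\phi|$ and $|\arcsin u-u|\le|u|^3$, we get
\begin{equation}\label{eq:S1}
|S_\mu(t)|\le\min\{1,|t|\},\qquad|S_\mu(t)-\sin t|\le|t|^3/\mu^2,\qquad|S_\mu(t)-t|\le|t|^3\qquad(|t|\le\mu).
\end{equation}
For $|t|>\mu$ we have $|S_\mu(t)|\le(2|t|/\mu)^\mu$. Hence
\begin{equation}\label{eq:S2}
|S_\mu(t)|\le\min\{e^{|t|},(1+|t|)^\mu\}\qquad(t\in\RR).
\end{equation}
Computing $S_\mu$ takes $O(\log\mu)$ operations.
The polynomial $\chi_\mu(t)=S_\mu(t)/t=\prod_{j<k}(1-\frac43v_j^2)$ can be computed from $t^2$ at the same cost, because $v_{j+1}^2=v_j^2(3-4v_j^2)^2$.

Let $[t]$ denote the integer nearest to $t$, with ties rounded down.

\begin{lemma}\label{lem:round}
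For $0<\epsilon\le1/2$, there is a polynomial $q$, computable in $O(\log(1/\epsilon))$ operations on $O(1)$ variables, with the following properties for $|t|\le1/\epsilon$.
We always have $|q(t)-t|\le1$. If $|t-[t]|\le\frac12-\epsilon$, then $|q(t)-[t]|\le\epsilon$.
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/3$, $\hat s=S_\mu(\pi t)$ and $\hat c=S_\mu(\pi t+\pi/2)$.
By \eqref{eq:S1}, for some $\mu=\epsilon^{-O(1)}$ these lie in $[-1,1]$ and are within $\delta$ of $\sin\pi t$ and $\cos\pi t$.

Let $\sigma$ be the result of applying the Newton--Schulz map $g(u)=u(3-u^2)/2$ to $\hat c$ a total of $J$ times.
This map is odd and sends $[0,1]$ to itself. It satisfies $g(u)\ge\frac{11}8u$ on $[0,\frac12]$, and $1-g(u)=\frac12(1-u)^2(2+u)\le\frac34(1-u)$ on $[\frac12,1]$.
So $|\sigma|\le1$ and $\sigma\hat c\in[0,1]$.
We can choose $J=O(\log(1/\epsilon))$ such that $2^{-J}\le\delta$ and such that $|\sigma-\operatorname{sign}\hat c|\le\delta$ whenever $|\hat c|\ge\epsilon$.

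Euler's series for the arctangent, evaluated at $\tan(\phi/2)$, reads
\[
\phi=\sin\phi\sum_{j\ge0}a_j(1-\cos\phi)^j\quad(|\phi|\le\pi/2),\qquad a_j=\frac{j!}{(2j+1)!!}\le2^{-j}.
\]
On $[0,1]$, the partial sum $E(u)=\sum_{j\le J}a_ju^j$ is bounded by $2$, is $2$-Lipschitz, and is within $\delta$ of the full sum.
Evaluate it by Horner's rule and put
\[
q(t)=t-\tfrac1\pi\,\sigma\hat s\,E(1-\sigma\hat c).
\]
Then $|q(t)-t|\le2/\pi$.

Now suppose $|t-[t]|\le\frac12-\epsilon$, and let $\phi=\pi(t-[t])$. Then $\cos\phi\ge2\epsilon$, so $|\hat c|\ge\epsilon$ and $\operatorname{sign}\hat c=(-1)^{[t]}$.
Thus $\sigma\hat s$ and $\sigma\hat c$ are within $2\delta$ of $\sin\phi$ and $\cos\phi$.
It follows that $|\sigma\hat sE(1-\sigma\hat c)-\phi|\le4\delta+4\delta+\delta$, and so $|q(t)-[t]|\le9\delta/\pi\le\epsilon$.
\end{proof}

\subsection{Bounded prompts}

\begin{lemma}\label{lem:bounded}
Let $M\ge n\ge N$ be integers and let $0\le\gamma\le1$.
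There are bilinear Transformers of a common depth $L'=O(\tau^{1-\gamma}+\tau^\gamma\log M)$, with predictions $F_\omega$ indexed by $\omega\in[0,1]$, such that every prompt with $\norm Z_\infty\le M$ satisfies
\[
\sup_\omega|F_\omega(Z)|\le M^C,\qquad\int_0^1\big(F_\omega(Z)-\hat y^{(1)}(Z)\big)^2d\omega\le\frac2{M^2}.
\]
\end{lemma}

\begin{proof}
We choose parameters $G,B,\mu,\epsilon$ in this order.

\emph{Rounding.}
By \eqref{eq:kernel}, $\hat y^{(1)}$ has degree $O(1)$, at most $M^3$ variables, and coefficients of size $M^{O(1)}$.
So there is $G=M^{O(1)}$ such that, when $\norm Z_\infty\le M$, moving every data entry by at most $2/G$ changes $\hat y^{(1)}$ by at most $1/(2M)$.

The network applies $t\mapsto q(Gt+\omega)$ to each data entry, with $q$ from Lemma~\ref{lem:round} and $1/\epsilon\ge GM+1$.
It stores the results $X_i$ in the input rows and the results $Y_i$ in a register.
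Let $\bar X_i,\bar Y_i$ consist of the corresponding integers $[Gt+\omega]$, and write $X=X_{n+1}$ and $\bar X=\bar X_{n+1}$.
All these numbers have magnitude at most $GM+2$.
The prompt $\bar Z$ with data $\bar X_i/G$ and $\bar Y_i/G$ satisfies
\begin{equation}\label{eq:grid}
|\hat y^{(1)}(\bar Z)-\hat y^{(1)}(Z)|\le1/(2M).
\end{equation}
Call $\omega$ \emph{good} for $Z$ if $|Gt+\omega-[Gt+\omega]|\le\frac12-\epsilon$ for every data entry $t$.
For good $\omega$, each entry of $X_i,Y_i$ is within $\epsilon$ of its integer counterpart. The other values of $\omega$ have measure at most $2\epsilon M^3$.

By \eqref{eq:kernel}, $\hat y^{(1)}(\bar Z)$ is the sum over the triples $(k,a,b)$ of the terms $g(\bar X)I_0$, where
\[
g(X)=-\frac{\kappa_{kab}\norm X^{2b}}{nG^{1+2(k+a+b)}},\qquad I_0=\sum_{i=1}^n\bar Y_i\norm{\bar X_i}^{2a}\inner{\bar X_i}{\bar X}^k .
\]
We treat these $O(1)$ terms one after another.

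\emph{Packing.}
Split $\{1,\dots,k\}$ into consecutive halves of sizes $j_1=\lfloor k/2\rfloor$ and $j_2=\lceil k/2\rceil$.
Let $\tau_\iota=\lceil d^{j_\iota}/\bd\rceil$ for $\iota=1,2$, so that $\tau_1\tau_2\le\tau$.
For $\nu$ in half $\iota$, put $m_\nu=\lceil\tau_\iota^{\gamma/j_\iota}\rceil\le d$ and $d_\nu=\lceil d/m_\nu\rceil\le2d/m_\nu$. Then
\begin{equation}\label{eq:sizes}
m:=\prod_\nu m_\nu\le2^p\tau^\gamma,\qquad\prod_{\nu\text{ in half }\iota}d_\nu\le2^p\,\bd\,\tau_\iota^{1-\gamma}.
\end{equation}
For each $\nu$, pad $x\in\RR^d$ with zeros and index it as $x[r,l]$, with $1\le r\le d_\nu$ and $0\le l<m_\nu$.
With $\lambda_\nu=m_1\cdots m_{\nu-1}$ and an integer $B\ge2$, define
\[
(R_\nu x)[r]=\sum_lB^{\lambda_\nu l}x[r,l],\qquad(R'_\nu x)[r]=\sum_{l'}B^{-\lambda_\nu l'}x[r,l'] .
\]
By Lemma~\ref{lem:product} and \eqref{eq:sizes}, the network can compute
\[
V=\sum_{i=1}^nY_i\norm{X_i}^{2a}\prod_{\nu=1}^k\inner{R_\nu X_i}{R'_\nu X}
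\]
in $O(\tau^{1-\gamma})$ blocks.

Let $\bar V$ be the same expression in the integer data. After expanding the product, each term carries the power of $B$ with exponent $\sum_\nu\lambda_\nu(l_\nu-l'_\nu)$.
Mixed-radix expansions are unique, so this exponent is zero exactly when $l_\nu=l'_\nu$ for all $\nu$. Consequently
\[
\bar V=\sum_{|j|<m}I_jB^j,
\]
where the $I_j$ are integers and $I_0$ is the sum defined above. Moreover,
\[
\sum_j|I_j|\le\sum_i|\bar Y_i|\,\norm{\bar X_i}^{2a}\big(\norm{\bar X_i}_1\norm{\bar X}_1\big)^k\le A
\]
for some $A=M^{O(1)}$ that does not depend on $B$.

\emph{Extraction.}
Modulo the integers, $\bar V/B$ equals $(I_0+\zeta)/B$, where $|\zeta|\le A/B$ and $|I_0+\zeta|\le A$.
Since $|\sin u-u|\le|u|^3/6$,
\begin{equation}\label{eq:digit}
\Big|\frac B{2\pi}\sin\frac{2\pi\bar V}B-I_0\Big|\le\frac AB+\frac{7A^3}{B^2}.
\end{equation}
The network computes $\hat I=\frac B{2\pi}S_\mu(2\pi V/B)$ and adds $g(X)\hat I$ to the label row.
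The label entry of the query starts at zero, so $F_\omega$ is the sum of these contributions.

Suppose $\mu\ge|2\pi V/B|$. Then $|\hat I|\le B$ by \eqref{eq:S1}. The map $V\mapsto\frac B{2\pi}\sin(2\pi V/B)$ is $1$-Lipschitz, so \eqref{eq:S1} and \eqref{eq:digit} give
\begin{equation}\label{eq:term}
|g(X)\hat I-g(\bar X)I_0|\le B|g(X)-g(\bar X)|+|g(\bar X)|\Big(\frac AB+\frac{7A^3}{B^2}+\frac{40|V|^3}{B^2\mu^2}+|V-\bar V|\Big).
\end{equation}

\emph{Parameters.}
On the cube of radius $GM+2$, the function $g$ and its gradient are bounded by $M^{O(1)}$.
Given any constant $C_1$, we can thus choose $B=M^{O(1)}$ so that the two terms of \eqref{eq:term} involving $A$ are at most $M^{-C_1}$.

For this $B$, the polynomial $V$ and its gradient are bounded on the same cube by $M^{O(m)}\le M^{O(\tau^\gamma)}$.
So some $\mu=M^{O(\tau^\gamma)}$ ensures, for every $\omega$, that $\mu\ge|2\pi V/B|$ and that the term involving $\mu$ is at most $M^{-C_1}$.
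In particular $|F_\omega(Z)|\le M^C$, where $C$ does not depend on $\epsilon$.

Finally, some $\epsilon=M^{-O(\tau^\gamma)}$ makes the other two terms at most $M^{-C_1}$ for good $\omega$.
With $C_1$ large, \eqref{eq:grid} and \eqref{eq:term} give $|F_\omega(Z)-\hat y^{(1)}(Z)|\le1/M$ for good $\omega$.
The remaining $\omega$ contribute at most $\epsilon M^{O(1)}$ to the integral. This is at most $M^{-2}$ after decreasing $\epsilon$ by a factor $M^{O(1)}$.

Rounding and extraction take $O(\log(1/\epsilon)+\log\mu)=O(\tau^\gamma\log M)$ blocks, which gives the stated depth.
\end{proof}

\subsection{Gaussian prompts}

If $\tau\le\log n$, then $\tau\le\sqrt{\tau\log n}$, and Theorem~\ref{thm:exact} already provides the required model.
Otherwise choose $\gamma\in(0,1/2)$ with $\tau^\gamma=\sqrt{\tau/\log n}$.
Let $M=n^{C_2}$, for an integer $C_2\ge2$ fixed below. Lemma~\ref{lem:bounded} gives models $F_\omega$ of depth $L'=O(\sqrt{\tau\log n})$.

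Let $\mu_1,\mu_2$ be powers of three. Before running $F_\omega$, each column computes
\[
\chi_i=\chi_{\mu_1}(\norm{x_i}/M),\qquad x_i'=\chi_ix_i,\qquad\tilde y_i=\chi_i^py_i,\qquad y_i'=MS_{\mu_2}(\tilde y_i/M).
\]
It then replaces $(x_i,y_i)$ by $(x_i',y_i')$ and clears its registers. The label entry of the query stays zero, because $S_{\mu_2}(0)=0$.
This produces a prompt $Z'$ in $O(\log\mu_1+\log\mu_2)$ blocks, and the prediction is $F_\omega(Z')$. Define
\[
\xi=\max_{i\le n+1}\norm{x_i},\qquad\eta=\max_{i\le n}|\tilde y_i|,\qquad\cE_1=\{\xi\le M\mu_1\},\qquad\cE=\cE_1\cap\{\eta\le M\mu_2\}.
\]
By \eqref{eq:S1}, on $\cE_1$ we have $|\chi_i|\le1$ and $\norm{x_i'}\le M$. On $\cE$ we have $\norm{Z'}_\infty\le M$.
Take $\omega$ uniform on $[0,1]$ and independent of the prompt. Lemma~\ref{lem:bounded} gives
\begin{equation}\label{eq:one}
\EE\big[(F_\omega(Z')-\hat y^{(1)}(Z'))^2\one_\cE\big]\le2/M^2 .
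\end{equation}

\paragraph{The effect of clipping.}
Let $W=d+\xi+\max_{i\le n}|y_i|$.
On $\cE$, \eqref{eq:S1} gives $\norm{x_i'},|y_i'|\le W$, together with
\[
\norm{x_i'-x_i}\le W^3/M^2,\qquad|y_i'-y_i|\le(p+1)W^3/M^2 .
\]
So \eqref{eq:kernel} yields $|\hat y^{(1)}(Z')-\hat y^{(1)}(Z)|\le W^{O(1)}/M^2$ on $\cE$.
Outside $\cE$ we have $W>M$, and so $|\hat y^{(1)}(Z)|\le W^{O(1)}/M^2$ there.

Since $\sum_{|\alpha|\le p}x^{2\alpha}\le(1+\norm x^2)^p$, we have $|y_i|\le\norm w(1+\xi^2)^{p/2}$.
As $d\le N\le n$, every fixed moment of $W$ is $n^{O(1)}$.
We can therefore fix $C_2$ so that, for all $\mu_1,\mu_2$,
\begin{equation}\label{eq:two}
\EE\big(\hat y^{(1)}(Z')\one_\cE-\hat y^{(1)}(Z)\big)^2\le n^{O(1)}/M^4\le1/M^2 .
\end{equation}

\paragraph{Growth outside the cube.}
Each block multiplies the degree in the data entries by at most $6$, so $F_\omega$ has degree at most $\Delta=6^{L'}$.
By Chebyshev's extremal inequality, a univariate polynomial of degree at most $\Delta$ that is bounded by $1$ on $[-1,1]$ has magnitude at most $(2|u|)^\Delta$ at any $|u|\ge1$.
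Restricting $F_\omega$ to lines through the origin gives
\begin{equation}\label{eq:growth}
|F_\omega(Z')|\le M^C\big(2\max\{1,\norm{Z'}_\infty/M\}\big)^\Delta .
\end{equation}

\paragraph{Large labels.}
Condition on inputs for which $\cE_1$ holds. Each $\tilde y_i/M$ is then a centered Gaussian with variance at most
\[
\chi_i^{2p}(1+\norm{x_i}^2)^p=(\chi_i^2+\norm{x_i'}^2)^p\le M^{3p}.
\]
By \eqref{eq:S2}, $\max\{1,\norm{Z'}_\infty/M\}\le e^{\eta/M}$ on $\cE_1$.
The Gaussian moment generating function, \eqref{eq:growth} and a union bound give
\[
\EE[F_\omega(Z')^4\one_{\cE_1}]\le M^{4C}2^{4\Delta}\cdot2n\,e^{8\Delta^2M^{3p}},\qquad
\PP(\cE_1\setminus\cE)\le2n\,e^{-\mu_2^2/(2M^{3p})}.
\]
The first bound depends on neither $\mu_1$ nor $\mu_2$.
By Cauchy--Schwarz, some $\mu_2=(\Delta M)^{O(1)}$ gives, for every $\mu_1$,
\begin{equation}\label{eq:three}
\EE[F_\omega(Z')^2\one_{\cE_1\setminus\cE}]\le1/M^2 .
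\end{equation}

\paragraph{Large inputs.}
By \eqref{eq:S1} and \eqref{eq:S2}, we always have $|\chi_i|\le e^\xi$ and $\norm{x_i'}/M\le e^\xi$. Hence $|\tilde y_i|\le\norm we^{2p\xi}$.
The second bound in \eqref{eq:S2} now gives
\[
\max\{1,\norm{Z'}_\infty/M\}\le\exp\big(\mu_2(\norm w+2p\xi)\big).
\]
The variables $\norm w$ and $\xi$ are independent, and each is bounded by a sum of at most $M^3$ absolute values of independent standard normals.
So \eqref{eq:growth} gives $\EE F_\omega(Z')^4\le\exp((\mu_2\Delta M)^{O(1)})$, uniformly in $\mu_1$.

If $\cE_1$ fails, some input coordinate exceeds $\mu_1$ in absolute value. Thus $\PP(\cE_1^c)\le2M^3e^{-\mu_1^2/2}$.
By Cauchy--Schwarz, some $\mu_1=(\mu_2\Delta M)^{O(1)}$ gives
\begin{equation}\label{eq:four}
\EE[F_\omega(Z')^2\one_{\cE_1^c}]\le1/M^2 .
\end{equation}

\paragraph{Conclusion.}
We have $\log\mu_1+\log\mu_2=O(L'+\log n)$. Since $\tau>\log n$, the total depth is $O(\sqrt{\tau\log n})$.
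By \eqref{eq:one}, \eqref{eq:two}, \eqref{eq:three}, \eqref{eq:four} and the triangle inequality in $L^2$,
\[
\EE\big(F_\omega(Z')-\hat y^{(1)}(Z)\big)^2\le\frac{(2\sqrt2+1)^2}{M^2}\le\frac1n .
\]
This is an average over $\omega$, so the bound holds for some fixed $\omega$, which determines the weights.
Finally, Proposition~\ref{prop:loss} gives $\cL\le2\cL(\hat y^{(1)})+2/n=O(N/n)\,\cL_0$. \qed

\end{document}
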